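# The information capacity of thresholds in layered neural networks with random couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information that a layered network of binary neurons can store in its thresholds alone is determined to leading order, at zero temperature and for fixed Gaussian couplings. The network has $L$ layers of $N$ neurons, of which $n$ are read out. Each threshold stores $\log_2(NL/n)$ bits about random target patterns, whether it belongs to one neuron or is shared by a whole layer. This is proved for sufficiently deep networks with $L\le N^2$, for nondegenerate inputs whose number is small compared with $\sqrt{nN}$ and $n\sqrt N/\ln N$, and either for $n=o(N)$ or in the limit of low target activity. The optimal mutual information is obtained below and above capacity. In a smaller range of parameters the storage is free of errors. The results concern the existence of thresholds, not an efficient way of finding them.

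## 1. Introduction

The choice of threshold often decides whether a network with low activity retrieves anything at all [1–3]. For the layered architecture [4], Bollé and Massolo [1] compared self-control with an external choice that maximizes the mutual information between the stored and the retrieved pattern. Their optimization runs over one number, common to all layers, and uses the mean-field recursions. It leaves open how much information thresholds can deliver when they are chosen layer by layer for the given couplings. The question has since reappeared in machine learning. Random networks perform surprisingly well when only gains and biases are trained [5], and can then reproduce smaller networks [6]. Sufficiently wide ones are universal approximators when only biases are trained [7]. These works do not determine the information per threshold.

A perceptron stores two bits per coupling [8, 9]. With hidden binary neurons, counting arguments allow an extra logarithmic factor [10, 11]. Maass [12] attained this order with specially constructed networks, and a replica calculation indicates that the parity machine attains it [13]. For deep, fully trained networks, the estimates of [14, 15] hold up to constant or logarithmic factors. We know of no sharp result for networks in which only the thresholds are adjustable.

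Here the couplings are Gaussian and frozen, so that they contain no information about the patterns. Each layer has $K$ adjustable thresholds, $1\le K\le N$. We show that these thresholds store

$$\mathcal I=KL\ln(NL/n) \tag{1}$$

nats to leading order, which meets the counting bound, constant included. More precisely, for $P$ targets the largest mutual information per output bit is asymptotically the smaller of $\mathcal I/nP$ and the entropy of a target bit. The assumptions are those in the abstract, stated exactly in Section 2. Two cases illustrate the result.

- With one threshold per layer and one output neuron, about $L\log_2(NL)$ random labels, and no more, can be stored without error if $\ln\ln N\ll L\le N^{1/11}$.
- With one threshold per neuron, about $L\ln L/(a|\ln a|)$ full patterns of sufficiently low activity $a$ can be stored with a small relative error if $1\ll L\ll N/\ln N$.

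The mechanism is the chaos of layered networks found by Derrida and Meir [16] (see also [17]). A very small change of the thresholds flips a few neurons, and later layers amplify the difference. The network therefore acts like a tree code for data compression [18]. The main work is to prove this amplification at the finest useful resolution of the thresholds, for all patterns together, with exponentially small exceptional probability. We also use Gaussian conditioning as in [19], soft covering [20] and the blowing-up argument [21].

Section 2 defines the model. Section 3 gives two estimates for one step of the dynamics. Section 4 counts the possible thresholds and constructs a family of nearly that size. Section 5 contains the two theorems, and Section 6 discusses their scope.

## 2. The model

The layers are labelled $t=0,\dots,L$. Layer $0$ holds an input $s(0)\in\mathbb R^N$, and for $t\ge1$

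$$\sigma_i(t)=\Theta\big(h_i(t)-\theta_i(t)\big),\qquad h_i(t)=\sum_{j=1}^NJ_{ij}(t)s_j(t-1),\qquad s_i(t)=2\sigma_i(t)-1 ,$$

where $\Theta$ is the step function. The $J_{ij}(t)$ are independent $\mathcal N(0,1/N)$ variables. Every layer is divided into $K$ pools of $N/K$ neurons, and the neurons of a pool share their threshold.

We write $\Pi_V$ for the orthogonal projection on a subspace $V$, and $V+u$ for the span of $V$ and a vector $u$. The inputs $s^1(0),\dots,s^P(0)$ are nonzero deterministic vectors such that, for a fixed $d\in(0,3/4)$,

$$\operatorname{dist}\big(s^\mu(0),\operatorname{span}\{s^{\mu'}(0):\mu'<\mu\}\big)^2\ge d\,\|s^\mu(0)\|^2 . \tag{2}$$

By Lemma 2 below, $o(N)$ independent random patterns of any fixed activity satisfy (2) with probability tending to one.

The output $Y^\mu(\theta)\in\{0,1\}^n$ is the state of the first $n$ neurons of layer $L$ for input $\mu$. The targets $\xi^\mu_i$, with $\mu\le P$ and $i\le n$, are independent of each other and of the couplings. They equal $1$ with probability $a\in(0,1/2]$ and $0$ otherwise. We denote their product law by $\nu$, both for a row and for the whole $P\times n$ array. The thresholds may depend on the couplings, inputs and targets, but the same thresholds must serve all patterns.

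Let $\hat\pi_\theta$ be the empirical law of the $nP$ pairs $(\xi^\mu_i,Y^\mu_i(\theta))$. Following [1], we measure retrieval by its mutual information $I(\hat\pi_\theta)$. Retrieval with overlap $M$ and neural activity $a$ corresponds to the symmetric law $\pi_M$ with marginals Bernoulli$(a)$ and $\Pr(Y=1\mid\xi)=a+M(\xi-a)$. With $S(x)=-x\ln x-(1-x)\ln(1-x)$,

$$I_M=I(\pi_M)=S(a)-aS\big(a+(1-a)M\big)-(1-a)S\big(a(1-M)\big).$$

This increases continuously from $0$ to $S(a)$ on $[0,1]$. Distances between laws on $\{0,1\}^2$ are in total variation.

Throughout, $a$ and $d$ are fixed, $N\to\infty$, and $n,K,L,P$ depend on $N$. We assume

- **(A1)** $nP\to\infty$, $\;P=o(\sqrt{nN})$ and $P=o(n\sqrt N/\ln N)$;
- **(A2)** $L\le N^2$ and $L/\ln\big(2+P/n+\ln(N/n)\big)\to\infty$;
- **(A3)** $n\sqrt a\le\gamma N$, where $\gamma>0$ will depend only on the desired accuracy.

In particular $P=o(N)$ and $L\to\infty$. Condition (A3) holds if $n=o(N)$, and also if $n=N$ and $a$ is small. "With high probability" means with probability tending to one, and inequalities are asserted for large $N$. We use the standard Hoeffding, Chernoff, $\chi^2$ and Gaussian concentration bounds [22].

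## 3. Dynamics

Put $G_t=\sqrt N J(t)$ and $u(t)=s(t)/\sqrt N$, so that $h(t)=G_tu(t-1)$. Suppose that products $G_tv$ are revealed one at a time, each vector $v$ being determined by what has been revealed before. If $V$ is the span of the vectors already submitted to $G_t$, then for the next vector $u$

$$G_tu=G_t\Pi_Vu+\operatorname{dist}(u,V)\,z . \tag{3}$$

The first term is known, and $z$ is a standard Gaussian vector independent of the past. For a unit vector, the relevant order parameter is thus $x=\|\Pi_Vu\|^2$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Call $h\in\mathbb R^N$ *regular* if $\|h\|^2\le N+\sqrt N\ln N$ and the empirical distribution function of its coordinates is uniformly within $N^{-1/4}$ of $\Phi$. By the $\chi^2$ and Dvoretzky–Kiefer–Wolfowitz inequalities, a standard Gaussian vector is irregular with probability $o(N^{-3})$.

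The first lemma says that $x$ contracts. It assumes nothing about the known part of the field, because regularity of the whole field supplies what is needed.

**Lemma 1.** *Fix $b\in\mathbb R^N$, $x\in[0,1)$, $\theta\in[-\rho,\rho]^N$ and a subspace $U$ of dimension at most $2P+1$. Let $h=b+\sqrt{1-x}\,z$ and $u^+=\operatorname{sgn}(h-\theta)/\sqrt N$.*

*(i) Let $x\le1/4$ and $\zeta\le1$, with $\zeta^2\sqrt N/\ln N\to\infty$ and $\zeta^2N/P\to\infty$. For an absolute constant $c_0>0$,*
$$\Pr\big(h\text{ regular},\ \|\Pi_Uu^+\|>0.93\sqrt x+\rho+\zeta\big)\le e^{-c_0\zeta^4N}.$$

*(ii) For every $d'\in(0,3/4)$ there is $c=c(d')>0$ such that, if $x\le1-d'$ and $\rho\le c$,*
$$\Pr\big(h\text{ regular},\ \|\Pi_Uu^+\|^2>\max(1/4,\,x-c)\big)\le e^{-cN}.$$

*Proof.* The coordinates of $\sqrt Nu^+$ are independent, with means $m_i=m_x(b_i-\theta_i)$, where $m_x(v)=2\Phi(v/\sqrt{1-x})-1$. Hoeffding's inequality on a $1/2$-net of the unit sphere of $U$ gives

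$$\Pr\big(\|\Pi_Uu^+\|>\|m\|/\sqrt N+\zeta/2\big)\le5^{2P+1}e^{-\zeta^2N/32}. \tag{4}$$

(i) Let $\omega=(\zeta/8)^2$ and $\beta=\|b\|/\sqrt N$. Except with probability $2e^{-\omega^2N/4}$, we have $\|z\|^2\ge(1-\omega)N$ and $\langle b,z\rangle\ge-\omega\beta N$. If $h$ is also regular, then
$$\beta^2-2\omega\beta+(1-x)(1-\omega)\le1+\omega ,$$
so $\beta\le\sqrt x+3\sqrt\omega\le\sqrt x+\zeta/2$. For $x\le1/4$ we have $|m_x(v)|\le0.93|v|$. Hence $\|m\|/\sqrt N\le0.93(\beta+\rho)$, and (4) finishes the proof.

(ii) Let $F_b$ be the empirical law of $b$, and fix $\omega>0$. Apply Hoeffding's inequality at finitely many quantiles. Outside an exponentially unlikely event, the empirical distribution function of $h$ is within $\omega$ of that of $F_b*\mathcal N(0,1-x)$. If $h$ is regular, the latter is therefore within $2\omega$ of $\Phi$.

Now suppose $F_k*\mathcal N(0,1-x_k)\to\mathcal N(0,1)$ weakly and $x_k\to x\le1-d'$. Dividing characteristic functions shows that $F_k\to\mathcal N(0,x)$, and so
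$$\int m_{x_k}^2\,dF_k\to\int m_x^2\,d\mathcal N(0,x)=\tfrac2\pi\arcsin x .$$
The thresholds change each $m_i$ by at most $\rho/\sqrt{d'}$. By compactness, for any fixed $\zeta>0$ and small enough $\omega$ and $\rho$, we obtain $\|m\|^2/N\le\frac2\pi\arcsin x+\zeta$. The function $\frac2\pi\arcsin x$ is increasing, and is uniformly smaller than $x$ on $[1/4,1-d']$. Now use (4) with $\zeta$ small. ∎

The second lemma shows that random flips carry a vector away from any subspace of small dimension. The bound has no prefactor, which matters when less than one flip per layer is expected.

**Lemma 2.** *Let $v\in\mathbb R^N$ have independent coordinates, each taking its values in a pair of points at distance one. Suppose that $\operatorname{Var}v_i\ge p$ for all $i$ in a set $\Lambda$, and that $\dim V\le|\Lambda|/4$. Then*
$$\mathbb E\exp\big(-\tfrac12\operatorname{dist}(v,V)^2\big)\le e^{-p|\Lambda|/8}.$$

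*Proof.* Let $g=\Pi_{V^\perp}z$, with $z$ an independent standard Gaussian vector. The left side equals $\mathbb E e^{\mathrm i\langle g,v\rangle}$. Since $|\mathbb E_ve^{\mathrm ig_iv_i}|^2=1-2(1-\cos g_i)\operatorname{Var}v_i$, it is at most $\mathbb Ee^{-pT}$, where $T=\sum_{i\in\Lambda}(1-\cos g_i)$. We have $\mathbb ET\ge\frac13\sum_{i\in\Lambda}\operatorname{Var}g_i\ge|\Lambda|/4$, and $T$ is $\sqrt{|\Lambda|}$-Lipschitz in $z$. Gaussian concentration gives $\mathbb Ee^{-pT}\le\exp(-p|\Lambda|/4+p^2|\Lambda|/2)$. Finally, $p\le1/4$. ∎

## 4. Thresholds

### 4.1. Counting the choices

The upper bound is the counting argument of [10, 11], adapted to the mutual information.

**Proposition 1.** *With high probability,*
$$nP\max_\theta I(\hat\pi_\theta)\le KL\ln(1+PN/K)+3\ln(nP+1).$$

*Proof.* Given the states of all patterns on the preceding layer, a pool has $PN/K$ fields. Its threshold cuts them in at most $1+PN/K$ ways. Hence at most $(1+PN/K)^{KL}$ output arrays are possible, and their set is independent of $\xi$. A fixed array has at most $(nP+1)^2$ possible joint empirical laws with $\xi$. By the method of types, a law $\pi$ occurs with probability at most $e^{-nPI(\pi)}$. Take a union bound. ∎

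### 4.2. A code of thresholds

Fix $\varepsilon\in(0,1/2)$ and set
$$\varepsilon'=\frac\varepsilon8,\qquad \varphi=\phi\Big(4+\frac{12}{\sqrt{\varepsilon'}}\Big),\qquad c_1=\Big(\frac{\varepsilon'\varphi}{32}\Big)^2,$$
$$H=\max\big(nS(a),\ln^2N\big),\qquad \delta=\frac{30H}{c_1\varepsilon'NL}.$$
The number $\delta$, which tends to zero, will be the resolution of the thresholds.

Let $\mathcal W$ be the set of vectors $2v/\sqrt N$, where $v\in\{0,\pm1\}^N$ has at most $d_0N$ nonzero entries. Choose $d_0>0$ so small that
$$4d_0\le c_1^2,\qquad \ln|\mathcal W|\le N\min\big(\varepsilon'^2/64,\ c_0/512\big).$$
Put $x_0=d_0/2$ and $\rho=\min\big(0.03\sqrt{x_0},\,c(d_0)\big)$. The constants $d_0,x_0,\rho$ depend only on $\varepsilon$.

Let $\ell=\lfloor\varepsilon L/16\rfloor$ and $L_1=L-2\ell-1$. On the *coding layers* $\ell<t\le L_1$, each pool takes its threshold from $\{0,\delta,\dots,(B-1)\delta\}$, where $B=\lfloor\rho/\delta\rfloor$. On the other layers $t<L$ the thresholds are zero. On layer $L$ they equal $\theta_a$, where $1-\Phi(\theta_a)=a$. Since the first threshold is zero, we may normalize the inputs so that $\|u^\mu(0)\|=1$.

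An assignment of thresholds is a word of length $m=K(L_1-\ell)\ge(1-\varepsilon/4)KL$. At most $2^mB^{2\varepsilon'm}$ words differ from a given word in fewer than $2\varepsilon'm$ places. Greedy selection thus gives a code $\mathcal C$ whose words differ pairwise in at least $2\varepsilon'm$ places. Since $\ln B\sim\ln(NL/n)$, its size satisfies

$$\ln|\mathcal C|\ge\big(1-\varepsilon/2-o(1)\big)\,\mathcal I . \tag{5}$$

For two distinct codewords, call a layer *active* if their thresholds differ on at least $\varepsilon'N$ of its neurons. There are at least $\varepsilon'(L_1-\ell)\ge\varepsilon'L/2$ active layers.

Let $\mathcal E$ be the following event, which does not depend on the codeword.

- **(E1)** Each $u^\mu(\ell)$ has squared projection at most $x_0$ on the span of the preceding ones.
- **(E2)** $\|G_t\|\le3\sqrt N$ for $\ell<t<L$.
- **(E3)** For $\ell<t<L$ and $w\in\mathcal W$, at most $\varepsilon'N/4$ coordinates of $G_tw$ lie within $\varepsilon'\delta/32$ of a nonzero multiple of $\delta$.

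We claim that $\Pr(\mathcal E)\to1$. For (E1), reveal the patterns one after another, start from (2), and apply Lemma 1(ii) and then Lemma 1(i). A bounded number of layers brings $x$ below $x_0$, where it stays. Property (E2) fails with probability at most $Le^{-N/2}$. For (E3), compare each forbidden interval with the adjacent gap on the side of the origin. By unimodality, a centred Gaussian lies in the forbidden set with probability at most $\varepsilon'/8$. Hence (E3) fails with probability at most $L|\mathcal W|e^{-\varepsilon'^2N/32}$.

Call a codeword *regular* if its fields $h^\mu(t)$ are regular for all $\mu$ and all $t<L$. Each of these fields is a standard Gaussian vector. A given codeword is therefore regular with probability $1-o(1)$.

### 4.3. Separation of two codewords

Let $\lambda\in(0,1)$ be a parameter, and define
$$\kappa=\frac{\phi(\theta_a)}{a(1-a)},\qquad \eta=\frac{\lambda^2a}{240\,\kappa^2S(a)}\cdot\frac n{n+P}.$$
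The bounds on Mills' ratio give $\max(\theta_a,3/4)\le\kappa\le C\sqrt{\ln(1/a)}$, with $C$ absolute. Since $a\le S(a)$, we have $\kappa^2\eta\le\lambda^2/240$ and $\eta<1/100$. For the rest of this section we assume

$$\frac{\eta\sqrt N}{\ln N}\to\infty,\qquad\frac{\eta N}P\to\infty,\qquad\eta^2N\ge\frac{7\cdot30^4}{c_0}H,\qquad\ln\frac1\eta=o(L). \tag{6}$$

These conditions are checked in Section 5.

Fix distinct codewords $\theta,\theta'$. For pattern $\mu$, let $u_t,u'_t$ be its normalized states on layer $t$ under the two codewords. Let $V_t$ be the span of the states of all preceding patterns on that layer, under both codewords. Call $\mu$ *separated* if
$$\|\Pi_{V_t}u_t\|^2\le\eta\quad\text{and}\quad\|\Pi_{V_t+u_t}u'_t\|^2\le\eta\qquad\text{at }t=L-1 .$$

**Proposition 2.** *Let $F$ be the number of patterns that are not separated. Let $\mathcal R$ be the event that $\mathcal E$ holds and both codewords are regular. If $\gamma$ is small enough in terms of $\varepsilon$, then $\mathbb E[e^{4HF};\mathcal R]\le1+o(1)$, uniformly in the pair.*

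*Proof.* Fix $\mu$. Condition on the first $\ell$ layers, assumed to satisfy (E1), and on the fields of the preceding patterns on all layers $t<L$ under both codewords. This fixes every $V_t$. Put
$$w_t=u'_t-u_t,\qquad D_t=\operatorname{dist}(w_t,V_t)^2 .$$

Say that $\mu$ exhibits a *violation* if, for some $\ell\le t<L-1$, one of the following occurs:

- $G_{t+1}u_t$ or $G_{t+1}u'_t$ is irregular;
- the restriction of $G_{t+1}$ to $V_t+u_t+u'_t$ has norm above $3\sqrt N$;
- $w_t\in\mathcal W$ and $G_{t+1}w_t$ contradicts (E3).

Violations are determined by the fields of the patterns up to $\mu$, and none occurs on $\mathcal R$. We prove the conditional bound

$$\Pr(\mu\text{ exhibits no violation and is not separated})\le e^{-5H}. \tag{7}$$

Successive conditioning then gives $\mathbb E[e^{4HF};\mathcal R]\le(1+e^{-H})^P=1+o(1)$.

To prove (7), we exclude $O(L)$ events. Each has probability at most $e^{-7H}$, or at most $e^{-cN}$ with $c$ depending only on $\varepsilon$. Since $S(a)\le2\sqrt a$, condition (A3) with small $\gamma$ gives $e^{-cN}\le e^{-7H}$. The total is then below $e^{-5H}$, because $H\ge\ln^2N$. Different events may be bounded using different orders of revealing the fields. We assume below that there is no violation.

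*Step 1: both trajectories stay away from $V_t$.* Apply (3) and Lemma 1(i), with $\zeta=0.04\sqrt{x_0}$, to each trajectory by itself. By induction,

$$\|\Pi_{V_t}u_t\|^2\le x_0,\qquad\|\Pi_{V_t}u'_t\|^2\le x_0\qquad(\ell\le t<L). \tag{8}$$

Apply the lemma again with $\zeta=1/4$ and $U=V_t+w$, taking a union bound over $w\in\mathcal W$. For $t>\ell$, the projection of $u_t$ on each such $U$ has norm at most $3/4$. Since $w_\ell=0$, we obtain for all $\ell\le t<L$

$$w_t\in\mathcal W\ \Longrightarrow\ r_t:=\operatorname{dist}(u_t,V_t+w_t)\ge1/2 . \tag{9}$$

*Step 2: a small difference grows.* Now reveal both trajectories layer by layer, revealing $G_{t+1}w_t$ before $G_{t+1}u_t$. Let $\mathcal G_t$ be the information available between these two operations. It determines
$$b=G_{t+1}\Pi_{V_t+w_t}u_t,\qquad\tau=G_{t+1}w_t+\theta(t+1)-\theta'(t+1).$$
Call the step from $t$ to $t+1$ *proper* if all of the following $\mathcal G_t$-measurable conditions hold:

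- $w_t\in\mathcal W$ and $r_t\ge1/2$;
- $\|b\|\le3\sqrt N$, and $G_{t+1}w_t$ obeys (E3);
- $|\tau_i|\ge\sqrt{D_t}/2$ for at least $N/2$ indices.

Before $G_{t+1}w_t$ is revealed, the $\tau_i$ are independent Gaussians of variance $D_t$. The last condition therefore fails with probability at most $e^{-N/40}$, and we exclude this event.

Consider a proper step. Given $\mathcal G_t$, we have $G_{t+1}u_t=b+r_tz$. The vector $v=\sqrt Nw_{t+1}/2$ thus has independent coordinates $v_i\in\{0,\operatorname{sgn}\tau_i\}$. The coordinate $v_i$ is nonzero when $b_i-\theta_i(t+1)+r_tz_i$ lies between $0$ and $-\tau_i$.

All but at most $\varepsilon'N/4$ indices have $|b_i|\le6/\sqrt{\varepsilon'}$. For these indices, the density of $b_i-\theta_i(t+1)+r_tz_i$ on $[-1,1]$ is at least $\varphi$. Hence

$$\Pr(v_i=0\mid\mathcal G_t)\ge\varphi,\qquad\operatorname{Var}(v_i\mid\mathcal G_t)\ge\varphi^2\min(|\tau_i|,1). \tag{10}$$

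At least $\varepsilon'N/2$ of these indices have $|\tau_i|\ge\sqrt{D_t}/2$. If layer $t+1$ is active, (E3) shows that at least $\varepsilon'N/2$ of them have $|\tau_i|\ge\varepsilon'\delta/32$. Apply Lemma 2 to each of these two sets and keep the better bound. With $\chi_{t+1}$ the indicator that layer $t+1$ is active,

$$\mathbb E\big[e^{-ND_{t+1}/8}\mid\mathcal G_t\big]\le\exp\big(-c_1N(\sqrt{D_t}+\delta\chi_{t+1})\big). \tag{11}$$

*Step 3: the difference becomes macroscopic.* At a proper step $D_t\le4d_0\le c_1^2$, so $c_1\sqrt{D_t}\ge D_t$. By (11),
$$Z_t=\mathbf 1\{\text{all steps from }\ell\text{ to }t\text{ are proper}\}\,\exp\Big(-\frac{ND_t}8+c_1N\delta\sum_{j=\ell+1}^t\chi_j\Big)$$
is a supermartingale with $Z_\ell=1$. At $t=L_1$ the second term in the exponent is at least $15H$. So the probability that all these steps are proper and $D_{L_1}\le64H/N$ is at most $e^{-7H}$. We exclude this event.

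At a proper step with $D_t\ge64H/N$, (11) and Markov's inequality give
$$\Pr\big(D_{t+1}<4c_1\sqrt{D_t}\mid\mathcal G_t\big)\le e^{-c_1N\sqrt{D_t}/2}\le e^{-32H}.$$
We exclude these events too. Then, as long as the steps remain proper after $L_1$, $D_t$ increases and $\ln(16c_1^2/D_t)$ is at least halved each time. This logarithm starts below $\ln(N/H)$, but is at least $\ln16$ at a proper step. By (A2), a first improper step occurs at some $t<L_1+\ell$.

By (9) and our exclusions, its cause must be $w_t\notin\mathcal W$. The two states therefore differ at more than $d_0N$ sites. Also $t>\ell$, and the preceding step was proper. By (10) and Hoeffding's inequality, after further exclusions, the states agree at no fewer than $\varphi N/4\ge d_0N$ sites. Thus $|\langle u_t,u'_t\rangle|\le1-2d_0$. With (8), for every real $y$,
$$\|\Pi_{V_t^\perp}(u'_t-yu_t)\|^2\ge(2d_0-2x_0)(1+y^2)\ge d_0 .$$
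Hence $x'_t:=\|\Pi_{V_t+u_t}u'_t\|^2\le1-d_0$.

*Step 4: the trajectories decorrelate.* Reveal the whole trajectory $u$ first, and then $u'$. Exclude the event in Lemma 1(ii), with $d'=d_0$, at every layer. After the time found in Step 3, $x'$ falls to at most $1/4$ within a bounded number of layers. Thus $x'_t\le1/4$ at some $t$ with $L_1\le t\le L_1+\ell+O(1)$.

The remaining hidden layers have zero thresholds. By (6), Lemma 1(i) applies there with $\zeta=\sqrt\eta/30$ and exceptional probability at most $e^{-7H}$. It gives
$$\sqrt{x'_{t+1}}\le0.93\sqrt{x'_t}+\sqrt\eta/30 .$$
Since $\ln(1/\eta)=o(\ell)$, it follows that $x'_{L-1}\le\eta$. The same recursion, started from (8), gives $\|\Pi_{V_{L-1}}u_{L-1}\|^2\le\eta$. This proves (7). ∎

Call a codeword *clean* if it is regular and each $u^\mu(L-1)$ has squared projection at most $\eta$ on the span of the preceding states under that same codeword. Since $\Pr(\mathcal R)\to1$, Proposition 2 implies $\Pr(F\ge1)\to0$. Each codeword is therefore clean with probability $1-o(1)$.

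### 4.4. The output layer

For a clean codeword, let $e^1,\dots,e^P$ be the Gram–Schmidt orthonormalization of $u^1(L-1),\dots,u^P(L-1)$. Let $G$ consist of the first $n$ rows of $G_L$, and define the auxiliary output
$$\tilde Y^\mu(\theta)=\Theta(Ge^\mu-\theta_a).$$
Given the earlier layers, the array $\tilde Y(\theta)$ has exactly the law $\nu$.

Let $\mathcal Y$ be the set of arrays $y$ such that
$$\Big|\sum_{\mu,i}y_i^\mu-anP\Big|\le(nP)^{2/3},\qquad\|y-a\|_{\rm op}^2\le5a(n+P),\qquad\nu(y^\mu)\ge e^{-2H}\ \text{ for all }\mu,$$
where $a$ is subtracted entrywise. Then $\nu(\mathcal Y)\to1$. The first and third conditions follow from Chernoff's bound. For the second, embed the array in a square matrix of order $n+P$. A square matrix of order $k$ with i.i.d. bounded centred entries of variance $s^2$ has norm $(2+o(1))s\sqrt k$ with high probability [23].

Call a codeword *good* if it is clean, $\tilde Y\in\mathcal Y$, and $Y$ differs from $\tilde Y$ in at most $\lambda anP$ entries.

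**Proposition 3.** *Suppose that $\lambda$ is constant or that $\lambda nP\to0$.*

*(i) Each codeword is good with probability $1-o(1)$, uniformly over $\mathcal C$.*

*(ii) Uniformly over distinct codewords and over $y,y'\in\mathcal Y$,*
$$\Pr\big(\mathcal E,\ \theta,\theta'\text{ clean},\ \tilde Y(\theta)=y,\ \tilde Y(\theta')=y'\big)\le(1+o(1))\,e^{2\lambda anP}\nu(y)\nu(y').$$

*Proof.* (i) Only the last requirement remains to be checked. The angle $\vartheta$ between $u^\mu(L-1)$ and $e^\mu$ is at most $\frac\pi2\sqrt\eta$. Rotate one vector into the other. By Rice's formula, a given output field crosses $\theta_a$ on average $(\vartheta/\pi)e^{-\theta_a^2/2}$ times. An entry of $Y$ therefore differs from that of $\tilde Y$ with probability at most $p_0=1.3\,\kappa a\sqrt\eta\le\lambda a/10$.

If $\lambda nP\to0$, there is no such entry with high probability. Otherwise, note that their number is a sum of $n$ conditionally independent terms in $[0,P]$, with total variance at most $nP^2p_0$. By Chebyshev's inequality, it exceeds $\lambda anP$ with probability $O(\sqrt\eta/n)=O((nP)^{-1/2})$.

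(ii) Condition on the layers $t<L$. List the two orthonormal families alternately as $f_1,\dots,f_{2P}$, and list the rows of $y,y'$ correspondingly as $y_1,\dots,y_{2P}$. Let $\Pi_{k-1}$ project on the span of $f_1,\dots,f_{k-1}$, and put $r_k=\|f_k-\Pi_{k-1}f_k\|$. Let $\mathcal K$ be the set of indices belonging to separated patterns. Orthonormalization preserves these spans and does not decrease the distances to them. Hence $r_k^2\ge1-\eta$ for $k\in\mathcal K$.

Put $\psi_1=1-\Phi$ and $\psi_0=\Phi$. Both are log-concave, so their tangents at $\theta_a$ give
$$\ln\psi_j(v)\le\ln\psi_j(\theta_a)-\kappa(j-a)(v-\theta_a).$$
Use this with (3), noting that $0\le\theta_a\le\kappa$ and $1/r_k-1\le\eta$. For $k\in\mathcal K$,
$$\Pr\big(\Theta(Gf_k-\theta_a)=y_k\mid Gf_1,\dots,Gf_{k-1}\big)\le\nu(y_k)\,e^{X_k+\kappa^2\eta an},$$
where $X_k=(\kappa/r_k)\langle y_k-a,\,G\Pi_{k-1}f_k\rangle$ is determined by the conditioning.

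Let $X=\sum_{k\in\mathcal K}X_k$, and let $\mathcal M$ be the event that all $2P$ rows match. Each of the $2F$ omitted rows has $\nu$-probability at least $e^{-2H}$. Successive conditioning therefore yields
$$\mathbb E[e^{-X};\mathcal M]\le\nu(y)\nu(y')\,e^{4HF+\lambda anP}.$$

On the other hand, $X$ is linear in $G$, so it is a centred Gaussian. The matrix with rows $y_k-a$ has squared operator norm at most $10a(n+P)$. The matrix with rows $\Pi_{k-1}f_k/r_k$, $k\in\mathcal K$, has squared Frobenius norm at most $4\eta P$. Hence
$$\operatorname{Var}X\le40\kappa^2\eta a(n+P)P=\frac{\lambda^2a^2nP}{6S(a)},$$
and $\Pr(X>\lambda anP)\le e^{-3nPS(a)}$. Combining the two estimates,
$$\Pr(\mathcal M)\le\nu(y)\nu(y')\,e^{4HF+2\lambda anP}+e^{-3nPS(a)}.$$
The last term is negligible because $\nu(y)\nu(y')=e^{-(2+o(1))nPS(a)}$. Average over the earlier layers and use Proposition 2. ∎

### 4.5. Covering the targets

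Fix $M\in(0,1]$ with $nPI_M\le(1-\varepsilon)\mathcal I$. Let $p(\xi|y)$ be the product channel defined by $\pi_M$, which preserves $\nu$. Let $p^*(\xi|y)$ equal $p(\xi|y)$ when the joint empirical law of $(\xi,y)$ is within $(nP)^{-1/4}$ of $\pi_M$, and zero otherwise. Uniformly for $y\in\mathcal Y$,

$$\sum_\xi p^*(\xi|y)\to1,\qquad\frac{p^*(\xi|y)}{\nu(\xi)}\le e^{nP(I_M+o(1))}. \tag{12}$$

Define the following functions of the couplings:
$$\hat\nu(\xi)=\frac1{|\mathcal C|}\sum_{\theta\text{ good}}p^*\big(\xi\,|\,\tilde Y(\theta)\big),\qquad W=\sum_\xi\hat\nu(\xi),\qquad Q=\sum_\xi\frac{\hat\nu(\xi)^2}{\nu(\xi)}.$$
Let $A$ be the support of $\hat\nu$.

**Proposition 4.** *Under the hypotheses of Proposition 3,*
$$W\le1,\qquad\mathbb EW\to1,\qquad W^2\le\nu(A)\,Q,\qquad\mathbb E[Q;\mathcal E]\le(1+o(1))\,e^{2\lambda anP}.$$

*Proof.* The first two claims follow from (12) and Proposition 3(i). The third is the Cauchy–Schwarz inequality. For the last, expand the square as a sum over pairs of codewords. By (12) and (5), equal codewords contribute at most $e^{nP(I_M+o(1))}/|\mathcal C|=o(1)$. By Proposition 3(ii), distinct codewords contribute at most
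$$(1+o(1))\,e^{2\lambda anP}\sum_\xi\frac1{\nu(\xi)}\Big(\sum_y\nu(y)p(\xi|y)\Big)^2 .$$
The sum over $\xi$ equals one. ∎

## 5. Results

### 5.1. The optimal mutual information

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $\gamma>0$, depending only on $\varepsilon$, such that the following holds for the model of Section 2 under (2) and (A1)–(A3).*

*(i) Let $M\in(0,1]$ be fixed, and suppose that $nPI_M\le(1-\varepsilon)KL\ln(NL/n)$. With high probability there are thresholds $\theta$ for which $\hat\pi_\theta$ is within $\varepsilon a$ of $\pi_M$. For $M=1$, at most $\varepsilon anP$ output bits are then wrong.*

*(ii) Suppose that $KL\ln(NL/n)/(nP)\to R\in(0,\infty)$. With high probability,*
$$\min\big(R,S(a)\big)-\varepsilon S(a)\ \le\ \max_\theta I(\hat\pi_\theta)\ \le\ \min\big(R,S(a)\big)+o(1).$$
*In particular, if $n=o(N)$, the maximum converges in probability to $\min(R,S(a))$.*

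*Proof.* (i) Take $\lambda=\varepsilon^2/100$. Then $\eta$ is of order $\min(1,n/P)$, so the first, second and fourth conditions in (6) follow from (A1) and (A2). The first also gives $\eta^2N\gg\ln^2N$.

For the third condition it remains to compare $\eta^2N$ with $nS(a)$. If $P>n$, their ratio is of order $nN/P^2$, which diverges. If $P\le n$, then $\eta\ge c\,\varepsilon^4/\ln^2(1/a)$ with $c$ absolute, while $nS(a)\le\gamma NS(a)/\sqrt a$. The function $S(a)\ln^4(1/a)/\sqrt a$ is bounded on $(0,1/2]$. The condition therefore holds for small $\gamma$, independently of $a$.

By Proposition 4 and Markov's inequality, $\nu(A)\ge e^{-3\lambda anP}$ with high probability. Fix couplings with this property, and let $f(\xi)$ be the Hamming distance from $\xi$ to $A$. When the target bits are revealed in turn, the martingale differences of $f$ have the form $(\xi_j-a)g_j$, with $g_j$ predictable and $|g_j|\le1$. Hence
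$$\mathbb E\,e^{s(f-\mathbb Ef)}\le e^{s^2anP}\qquad(|s|\le1).$$
Since $f$ vanishes on $A$, the choice $s=-\sqrt\lambda$ gives $\mathbb Ef\le4\sqrt\lambda\,anP$. The choice $s=\sqrt\lambda/2$ then gives $f\le5\sqrt\lambda\,anP$ with high probability.

The target is thus within that distance of some $\xi'\in A$. For some good codeword $\theta$, the joint empirical law of $(\xi',\tilde Y(\theta))$ is within $o(1)$ of $\pi_M$. Replacing $\xi'$ by $\xi$ and $\tilde Y$ by $Y$ changes this law by at most $(5\sqrt\lambda+\lambda)a\le0.6\,\varepsilon a$.

(ii) Here $PN/K=O\big((NL/n)\ln(NL/n)\big)$ and $NL/n\to\infty$. Proposition 1 therefore gives $\max_\theta I(\hat\pi_\theta)\le R+o(1)$. The mutual information is also bounded by the empirical entropy of the targets, which tends to $S(a)$.

For the lower bound, apply (i) with a smaller accuracy $\varepsilon_1$, choosing $M$ so that $I_M=(1-2\varepsilon_1)\min(R,S(a))$. Changing a law on at most four points by $\varepsilon_1a$ changes its entropy by at most $S(\varepsilon_1a)+\varepsilon_1a\ln3$. This is $O\big(\varepsilon_1\ln(1/\varepsilon_1)S(a)\big)$, uniformly in $a\le1/2$. The mutual information is a combination of three such entropies. So it suffices to take $\varepsilon_1$ small in terms of $\varepsilon$, and to decrease $\gamma$ accordingly. ∎

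For a full output layer, $n=N$, the conditions reduce to $P=o(N)$, $L\to\infty$, $L\le N^2$ and $a\le\gamma^2$. Up to a factor that tends to one as $a$ and the relative error tend to zero, the number of patterns that can be stored is
$$P_c=\frac KN\,\frac{L\ln L}{a|\ln a|},$$
provided $1\ll P_c\ll N$. The dependence on the activity is the one familiar from sparse Hebbian networks. The information per adjustable parameter, $\log_2L$ bits, grows without bound with the depth.

### 5.2. Storage without errors

**Theorem 2.** *Consider the model of Section 2 with inputs satisfying (2). Suppose that $nP\to\infty$, $nP\le N^{1/10}$, $L\le N^2$ and $L/\ln(nP\ln N)\to\infty$. Fix $\varepsilon\in(0,1/2)$. The probability that some choice of thresholds gives $Y(\theta)=\xi$ tends*

- *to one if $nPS(a)\le(1-\varepsilon)KL\ln(NL/n)$;*
- *to zero if $nPS(a)\ge(1+\varepsilon)KL\ln(NL/n)$.*

*Proof.* Conditions (A1)–(A3) hold for every $\gamma>0$. Take $M=1$ and $\lambda=(nP)^{-3/2}$. Then $\eta\ge c(nP)^{-4}\ge cN^{-2/5}$ for some $c>0$, and (6) follows. Since $\lambda anP\to0$, a good codeword has $Y=\tilde Y$. Every array in $A$ is therefore an exact output. By Proposition 4 and the Cauchy–Schwarz inequality,
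$$1-o(1)=\mathbb E[W;\mathcal E]^2\le\mathbb E\,\nu(A)\cdot\mathbb E[Q;\mathcal E]\le(1+o(1))\,\mathbb E\,\nu(A).$$
Thus $\Pr(\xi\in A)\to1$.

For the converse, let $r=nPS(a)/\mathcal I\ge1+\varepsilon$. Then $PN/K=r(NL/n)\ln(NL/n)/S(a)$, so
$$\frac{KL\ln(1+PN/K)}{nPS(a)}\le\frac{1+o(1)(1+\ln r)}r\le\frac1{1+\varepsilon}+o(1).$$
Exact storage would give $I(\hat\pi_\theta)=S(a)+o(1)$, which contradicts Proposition 1. ∎

Taking $n=K=1$ and $a=1/2$ gives the first example in the introduction. Theorem 1 extends that example to $L\ll\sqrt N/\ln^2N$ if a vanishing fraction of errors is allowed.

## 6. Concluding remarks

Within the range (A1)–(A3), we have solved the external optimization of the mutual information over the thresholds of a layered network with Gaussian couplings. Each threshold contributes $\ln(NL/n)$ nats until the information in the targets is exhausted. The value is set by the resolution $\delta$, roughly $n/NL$, at which two threshold sequences still make a trajectory split with sufficient certainty.

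The Gaussian couplings are the high-loading limit of the covariance rule used in [1]. To see this, store $p$ random patterns on every layer by that rule, and normalize the couplings to variance $1/N$. Take the inputs and targets from the first $P$ patterns. For fixed $N$ and $p\to\infty$, the central limit theorem makes the couplings independent Gaussians, independent of those $P$ patterns. The set of attainable outputs is determined by the order of finitely many linear forms in the couplings, so it is almost surely locally constant. Both theorems therefore hold for such Hebbian couplings once $p$ is large enough in terms of $N$. This argument gives nothing at a fixed loading $p/N$, and that case remains open.

The proof provides no search method better than going through the exponentially large code. It relies on sensitivity to single flips, so it guarantees neither basins of attraction nor stability at positive temperature. It would be interesting to know how much of the capacity (1) survives these requirements, and whether the formula persists for $P\gg N$.
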